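\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\ES}{\mathrm{ES}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{Relayed Exact Scheduling: Asymptotically Minimal Variance\\ for Poisson Jobs with Deadlines under Arbitrary Information Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Scheduling minimizes the variance of service capacity when jobs with deadlines share no information. We determine what a large system can achieve when they do. Jobs arrive as a stationary, periodic, or finite-horizon Poisson process of known intensity. They have bounded sojourn times, a rate limit, and strict demands and deadlines. Each job learns of each other job at a time that may depend arbitrarily on their two types. For every such pattern we give a closed-form lower bound on the time-averaged variance. The bound holds at every arrival rate $\Lambda$ and is attained up to $o(\Lambda)$. It has the form of Exact Scheduling, with each job's window extended along chains of jobs that can react to it. We also give a necessary and sufficient condition, valid at every $\Lambda$, for Exact Scheduling to remain optimal. When jobs report to a coordinator, with arbitrary delays, and the flexibility available to the coordinator never vanishes, we find the optimal variance up to an additive $o(1)$ and attain it with one broadcast signal. Finally, we determine the first-order tradeoff between predictability and stability for every pattern.
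\end{abstract}

\section{Introduction}

Charging stations and cloud platforms buy service capacity as they need it, and they pay less for capacity that they can announce in advance. When jobs have deadlines, a scheduler can use their slack to make the capacity more predictable. How much it gains depends on what is known when each service rate is chosen.

Nakahira, Ferragut, and Wierman \cite{NFW} settled one end of this question. If Poisson jobs share no information, the capacity variance is minimized by \emph{Exact Scheduling}, which serves a demand $\sigma$ at a constant rate over the sojourn time $\tau$. Each job then contributes $\sigma^2/\tau$ to the integrated variance. They left open the optimal centralized performance, for which they gave a lower bound under stationary arrivals. They also proposed the partially centralized schedulers between the two ends as a main direction for future work. Many systems lie there: reports arrive late, some devices do not respond, and some sites do not talk to others.

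Once one job reacts to another, the variance is no longer a sum over jobs. The state is a configuration of points, different jobs know different parts of it, and the service constraints must hold on every sample path. We show that in a large system the problem nevertheless separates again into one small problem per job, and that this problem has a closed-form solution.

\paragraph{Contributions of this paper.}
All results assume Poisson arrivals with a known periodic intensity, which includes the stationary and finite-horizon cases. Sojourn times are bounded, and demands and deadlines are strict. An \emph{information pattern} specifies, for each pair of job types, when a job of the first type learns the request of a job of the second. Limits are taken as the arrival rate $\Lambda$ grows, with the job distribution and the pattern fixed.

Our main result, Theorem~\ref{thm:main}, covers every pattern. It assigns an explicit cost $c_j$ to each job type $j$. No policy has variance below $\Lambda$ times the mean of $c_j$, at any arrival rate, and a policy that we call \emph{Relayed Exact Scheduling} attains this value up to $o(\Lambda)$. Jobs that know of $j$ shift their own service slightly, and so pass the disturbance caused by $j$ beyond its deadline. The cost $c_j$ depends only on where this relay can start and where it must stop. The theorem gives the exact worst-case loss of Exact Scheduling over all arrival rates. Theorem~\ref{thm:ES} identifies, without a limit, the patterns for which there is no loss.

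The first-order cost can be zero, so we also study the next term. Theorem~\ref{thm:hub} treats a coordinator that receives reports with arbitrary delays and is heard by an arbitrary class of jobs. The second term is $\pi^2s^2/W^2$. Here $s$ measures the randomness of the reported work and $W$, assumed positive, is the flexibility available at the worst moment of the period. One scalar broadcast signal attains this value. For centralized online scheduling of jobs with positive laxity, the two theorems give a dichotomy (Corollary~\ref{cor:central}): the optimal variance either converges to an explicit constant or grows linearly with an explicit slope.

Finally, Theorem~\ref{thm:balance} extends Theorem~\ref{thm:main} to objectives that also penalize the squared mean of the capacity.

\paragraph{Related work.}
The closest work is \cite{NFW}, whose model we adopt. Its optimality results for Exact Scheduling under strict requirements correspond to the pattern with no communication. The variance of particular policies is analyzed in \cite{FPW}, and worst-case versions of the problem are studied as speed scaling \cite{YDS,BKP}.

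For centralized control over a finite horizon, \cite{Gan,Chen} analyze a model predictive scheme under the assumption that valley-filling solutions exist. In that analysis a forecast error is spread over the remaining horizon, as in our one-day example. Madjidian, Roozbehani, and Dahleh \cite{MRD} show how identical loads with deterministic, evenly spaced arrivals can emulate a battery, and they name random and heterogeneous loads as a further direction. Section~\ref{sec:hub} uses the battery viewpoint for such loads.

The tangent feedback in Section~\ref{sec:hub} and its factor $\pi^2$ are known from the problem of confining a Brownian motion to an interval with least energy. See Lifshits and Setterqvist \cite{LS}, and \cite{AHS} for related drift control. Our contribution there is the reduction from jobs with deadlines, delays, and time-varying arrivals.

Our model is a team problem in the sense of Radner \cite{Radner}. In linear-quadratic control, optimizing the response to each disturbance separately is a familiar idea \cite{WMD}. Here the decision makers are themselves the disturbances, and they obey hard constraints. The probabilistic tools we use are standard \cite{LP,RS}.

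\section{Model description}\label{sec:model}

\textit{Arrival profiles.}
A job type $j$ consists of an arrival time $a_j\in\R$ and a mark in a Borel space. The mark determines the demand $\sigma_j$ and the sojourn time $\tau_j$, with $0<\sigma_j\le\tau_j\le\bar\tau$. It may also carry a location or any other attribute. The deadline is $b_j=a_j+\tau_j$, the window is $I_j=[a_j,b_j)$, and the laxity is $\ell_j=\tau_j-\sigma_j$. We write $j+1$ for the type with the same mark that arrives one time unit later.

The set $\omega$ of jobs is a Poisson process with intensity $\Lambda\nu$. The measure $\nu$ has no atoms, is invariant under $j\mapsto j+1$, and gives mass one to $\{j:0\le a_j<1\}$. We write $\E_0$ for the integral over this set, which is the average over one job. Arrivals are \emph{stationary} if $\nu$ is invariant under all time shifts. A finite-horizon instance is covered by rescaling it to fit in one period and allowing no communication between periods.

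\textit{Service profiles.}
The service rate of job $j$ must belong to the set $R_j$ of measurable functions $r:\R\to[0,1]$ that vanish outside $I_j$ and satisfy $\int r=\sigma_j$. The service capacity is $P(t)=\sum_{j\in\omega}r_j(t)$. Exact Scheduling uses $r_j^{\ES}=(\sigma_j/\tau_j)\one_{I_j}$.

\textit{Information patterns.}
A pattern is a measurable function $\theta(i,j)\in[-\infty,\infty]$ with $\theta(i+1,j+1)=\theta(i,j)+1$. At time $t$, job $i$ knows its own type and the set
\[
\omega_{i,t}=\{j\in\omega\setminus\{i\}:\theta(i,j)\le t\}.
\]
A \emph{policy} is a measurable rule $r_i(t)=u(i,t,\omega_{i,t})$ that gives $r_i\in R_i$ for every type $i$ and every configuration with finitely many arrivals in bounded intervals. It may depend on $\Lambda$, $\nu$, and $\theta$, and it need not be periodic. A pattern is \emph{online} if $\theta(i,j)\ge a_j$ always.

\textit{Design objectives.}
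The cost of a policy and the optimal cost are
\[
J=\limsup_{N\to\infty}\frac1N\int_0^N\var(P(t))\,dt,\qquad V(\Lambda)=\inf_u J .
\]
Exact Scheduling has cost $J^{\ES}=\Lambda\E_0[\sigma^2/\tau]$.

\textit{Motivating examples.}
Distributed, centralized online, and offline scheduling correspond to $\theta=\infty$, $\theta=a_j$, and $\theta=-\infty$. Reservations made $H$ time units ahead give $\theta=a_j-H$. In a network of stations, $\theta-a_j$ is the delay from the station of $j$ to that of $i$. A scheduler that reads the meter $P(t-d)$, such as Exact Scheduling PC in \cite{NFW}, uses only information available under $\theta=a_j+d$.

\textit{Notation.}
We use the Mecke formula \cite[Chapter 4]{LP},
\[
\E\sum_{j\in\omega}F(j,\omega\setminus\{j\})=\Lambda\int\E F(j,\omega)\,\nu(dj).
\]
A \emph{compensated sum} $\sum_{j\in\omega}\phi(j)-\Lambda\int\phi\,d\nu$ has cumulants $\Lambda\int\phi^k d\nu$ for $k\ge2$. If $\phi$ and the measure of its support are bounded, and $\Lambda$ is bounded away from zero, it follows that
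\begin{equation}\label{eq:mom}
\E\Big|\sum_{j\in\omega}\phi(j)-\Lambda\int\phi\,d\nu\Big|^q\le C_q\Lambda^{q/2}\qquad\text{for every }q\ge1 .
\end{equation}
Constants $C$ may change from line to line and never depend on $\Lambda$ or on time.

\section{Maximizing predictability under general information patterns}\label{sec:general}

We first define a one-job problem and solve it (Section~\ref{sec:onejob}). We then show that it determines the minimal variance (Section~\ref{sec:main}) and decide when Exact Scheduling remains optimal (Section~\ref{sec:ES}).

\subsection{Problem formulation}\label{sec:onejob}

A job of type $i$ can react to a job of type $j$ only during the interval
\[
I_{ij}=(\max\{a_i,\theta(i,j)\},\,b_i),
\]
which we take to be empty if $\ell_i=0$ or $\theta(i,j)\ge b_i$. The \emph{relay set} of $j$ is
\[
O_j=\big\{t:\ \nu\{i:t\in I_{ij}\}>0\big\}.
\]
Call an open interval $E$ with rational endpoints \emph{active} for $j$ if $\nu\{i:E\subset I_{ij}\}>0$. There are countably many such intervals, so $O_j$ is the union of the active ones. Hence $O_j$ is open, and its components depend measurably on $j$. Discarding the null sets attached to the inactive intervals shows that, for each $j$,
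\begin{equation}\label{eq:cover}
I_{ij}\subset O_j\qquad\text{for $\nu$-almost every }i .
\end{equation}

Let $\Pi_j$ be the orthogonal projection of $L^2(\R)$ onto the functions that are constant on each component of $O_j$. It averages a function over each bounded component, sets it to zero on unbounded components, and leaves it unchanged outside $O_j$. The one-job problem is
\begin{equation}\label{eq:cj}
c_j=\min_{r\in R_j}\int(\Pi_jr)^2\,dt .
\end{equation}

\begin{lemma}\label{lem:water}
Let $\mu_j$ be the length of the part of $I_j$ in unbounded components of $O_j$. Let $h_j=\min\{\lambda_j,\Pi_j\one_{I_j}\}$, where $\lambda_j\ge0$ is the least level with $\int h_j=(\sigma_j-\mu_j)_+$. Then $c_j=\int h_j^2$. Moreover, $h_j=\Pi_jr_j^*$ for some $r_j^*\in R_j$ depending measurably on $j$, and $\int h_jr\ge c_j$ for every $r\in R_j$.

Suppose that the pattern is online. If $b_j\notin O_j$, then $c_j=\sigma_j^2/\tau_j$. Otherwise, let $(a_j+d^*_j,\,a_j+\tau^*_j)$ be the component of $O_j$ containing $b_j$. Then, with $0/0=0$,
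\begin{equation}\label{eq:online}
c_j=\frac{f_j^2}{d_j^*}+\frac{(\sigma_j-f_j)^2}{\tau_j^*-d_j^*},\qquad
f_j=\max\Big\{\frac{\sigma_jd_j^*}{\tau_j^*},\ d_j^*-\ell_j\Big\}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:water}. An online pattern thus matters to job $j$ through two numbers, an effective delay $d_j^*$ and an effective sojourn time $\tau_j^*\le\infty$. If the laxity does not bind, \eqref{eq:online} equals $\sigma_j^2/\tau_j^*$. This is the cost of Exact Scheduling with a later deadline.

\subsection{The minimal variance}\label{sec:main}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, every information pattern satisfies
\[
V(\Lambda)\ge\Lambda\,\E_0[c_j]\quad\text{for all }\Lambda>0,
\qquad
\lim_{\Lambda\to\infty}\frac{V(\Lambda)}{\Lambda}=\E_0[c_j].
\]
Consequently, $\sup_{\Lambda}J^{\ES}/V(\Lambda)=\E_0[\sigma^2/\tau]/\E_0[c_j]\in[1,\infty]$.
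\end{theorem}

Table~\ref{tab:ex} gives examples. The second row shows that, under stationary arrivals, a delay has no first-order cost until it exceeds the laxity. The third row shows the value of memory. Take $\tau_{\rm keep}=0$ and equal sojourn times, so that each job knows just the requests whose windows overlap its own. Then the variance can be asymptotically halved, and no policy does better. Note also that $c_j$ depends on $\nu$ only through its null sets. If only an independently chosen fraction $p>0$ of the jobs receives information, the first-order optimum does not change.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l}
Arrivals & $\theta(i,j)$ & $O_j$ & $c_j$\\\hline
Any & $\infty$ & $\emptyset$ & $\sigma^2/\tau$\\
Stationary & $a_j+d$ & $(a_j+d,\infty)$ & $(d\wedge\tau-\ell)_+^2/(d\wedge\tau)$\\
Stationary & $a_j$ if $a_i<b_j+\tau_{\rm keep}$, else $\infty$ & $(a_j,\,b_j+\tau_{\rm keep}+\bar\tau)$ & $\sigma^2/(\tau+\tau_{\rm keep}+\bar\tau)$\\
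One day & $a_j-H$ & $((a_j-H)_+,\,T)$ & $\sigma^2/(T-(a_j-H)_+)$
\end{tabular}
\caption{No communication, a common delay $d$, records kept for a time $\tau_{\rm keep}$ after the deadline, and advance notice $H\ge0$. Laxities are positive and $\bar\tau$ is the essential supremum of $\tau$. In the last row all windows lie in $[0,T]$, and each point of $(0,T)$ is interior to a set of windows of positive measure.}
\label{tab:ex}
\end{table}

We now prove the theorem. A family $\phi=(\phi_j)$ of functions of time is \emph{periodic} if $\phi_{j+1}(t+1)=\phi_j(t)$. For such a family,
\begin{equation}\label{eq:unfold}
\int_0^1\!\!\int\phi_j(t)\,\nu(dj)\,dt=\E_0\int_\R\phi_j(t)\,dt .
\end{equation}
Let $\cH$ be the Hilbert space of measurable periodic families with inner product $\langle\phi,\phi'\rangle=\E_0\int\phi_j\phi_j'$. Let $\cR\subset\cH$ consist of the families with $r_j\in R_j$, and let $(\Pi r)_j=\Pi_jr_j$. For $r\in\cR$, put $m_r(t)=\int r_j(t)\,\nu(dj)$.

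Given a policy, the mean profile $\bar r_j(t)=\E\,u(j,t,\omega_{j,t})$ belongs to $R_j$. Let $\bar r^{(n)}\in\cR$ be the periodic family that agrees with $\bar r$ on the types with $n\le a_j<n+1$. The lower bound rests on the fact that other jobs can move the effect of $j$ only within components of $O_j$.

\begin{lemma}\label{lem:lower}
Let $\varphi=\Pi r$ for some $r\in\cR$. For every $\Lambda$ and every policy, as $N\to\infty$,
\[
\int_0^N\var(P(t))\,dt\ge\Lambda\sum_{n=0}^{N-1}\big(2\langle\varphi,\bar r^{(n)}\rangle-\|\varphi\|^2\big)-o(N).
\]
\end{lemma}

\begin{proof}
Each $\varphi_j$ takes values in $[0,1]$ and has bounded support, contained in the union of $I_j$ and at most two bounded components. Let $S_N$ be the set of types with $a_j\in[0,N)$ for which $\varphi_j$ vanishes outside $[0,N]$. By periodicity and dominated convergence, $\nu(S_N)=N-o(N)$. Put $\Phi(t)=\sum_{j\in\omega\cap S_N}\varphi_j(t)$. The Mecke formula gives
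\[
\cov(P(t),\Phi(t))=\Lambda\int_{S_N}\varphi_j(t)\,\E\big[P(t;\omega\cup\{j\})-P(t;\omega)\big]\,\nu(dj).
\]
The difference in brackets equals $u(j,t,\omega_{j,t})+\sum_{i\in\omega}\Delta_{ij}(t)$, where $\Delta_{ij}$ is the change in the rate of $i$ caused by adding $j$.

Both profiles of $i$ are feasible, so $\int\Delta_{ij}=0$. They agree before $\theta(i,j)$, and almost everywhere if $\ell_i=0$. Thus $\Delta_{ij}$ vanishes almost everywhere outside $I_{ij}$. By \eqref{eq:cover}, almost surely $\varphi_j$ is constant on $I_{ij}$ for all $i\in\omega$. Hence $\int\varphi_j\Delta_{ij}=0$. Only finitely many windows meet $[0,N]$, and we obtain
\[
\int_0^N\cov(P,\Phi)\,dt=\Lambda\int_{S_N}\!\int\varphi_j\bar r_j\,dt\,\nu(dj),\qquad
\int_0^N\var(\Phi)\,dt=\Lambda\int_{S_N}\!\int\varphi_j^2\,dt\,\nu(dj).
\]
Now use $\var(P)\ge2\cov(P,\Phi)-\var(\Phi)$. The inner integrals lie in $[0,\bar\tau]$, so replacing $S_N$ by $\{0\le a_j<N\}$ changes the result by $o(N)$.
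\end{proof}

For the upper bound we specify how jobs react. A \emph{relay kernel} is a bounded measurable function $g(i,j,t)$, invariant under a simultaneous unit shift of its arguments, with two properties:
\begin{itemize}
\item[(i)] $g(i,j,\cdot)$ vanishes outside $I_{ij}$ and has integral zero;
\item[(ii)] for some $K$, it vanishes unless $|a_i-a_j|\le K$ and $\min\{\sigma_i,\ell_i\}\ge1/K$.
\end{itemize}
If each job $i$ adds $g(i,j,\cdot)/\Lambda$ to its rate in response to $j$, the mean total response is
\[
(Ag)_j(t)=\int g(i,j,t)\,\nu(di).
\]

\begin{lemma}\label{lem:dense}
For every $r\in\cH$, the family $\Pi r-r$ lies in the closure of $\{Ag: g\text{ a relay kernel}\}$.
\end{lemma}

Given $r\in\cR$ and $\eta,\varepsilon\in(0,1]$, let $r^\eta=(1-\eta)r+\eta r^{\ES}$. \emph{Relayed Exact Scheduling} gives job $i$ the target rate
\begin{equation}\label{eq:relay}
\tilde r_i(t)=r_i^\eta(t)+\varepsilon\xi_i(t),\qquad
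\xi_i(t)=\frac1\Lambda\sum_{j\in\omega_{i,t}}g(i,j,t)-\int g(i,j,t)\,\nu(dj).
\end{equation}
The job follows this target, truncated to $[0,1]$, until its remaining demand or its remaining laxity reaches zero. From then until its deadline it uses rate $0$ or $1$, respectively.

\begin{lemma}\label{lem:policy}
This rule is a policy. For fixed $r$, $\eta$, $g$, and $\Lambda_0>0$, there is a constant $C$ such that, for all $\Lambda\ge\Lambda_0$ and $\varepsilon\in(0,1]$,
\[
\sqrt J\le\big(\Lambda\|r^\eta+\varepsilon Ag\|^2+C\varepsilon^2\big)^{1/2}+C\varepsilon^2,
\qquad
\int_0^1\big(\E P(t)-\Lambda m_{r^\eta}(t)\big)^2dt\le C .
\]
\end{lemma}

Lemmas~\ref{lem:dense} and \ref{lem:policy} are proved in Appendices~\ref{app:dense} and \ref{app:policy}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:lower} with $\varphi=h=\Pi r^*$. By Lemma~\ref{lem:water}, $\langle h,\bar r^{(n)}\rangle\ge\|h\|^2=\E_0[c_j]$. This gives the lower bound.

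For the upper bound, fix $\eta$ and use Lemma~\ref{lem:dense} to choose $g$ with $\|r^*+Ag-h\|\le\eta$. Apply Lemma~\ref{lem:policy} with $r=r^*$ and $\varepsilon=1$. Since $\|r^\eta-r^*\|\le\eta\sqrt{\bar\tau}$,
\[
\limsup_{\Lambda\to\infty}\sqrt{V(\Lambda)/\Lambda}\le\|h\|+\eta(1+\sqrt{\bar\tau}).
\]
Let $\eta\to0$.
\end{proof}

\subsection{When Exact Scheduling remains optimal}\label{sec:ES}

The same lemmas decide whether a pattern has any value at a given arrival rate.

\begin{theorem}\label{thm:ES}
Fix any pattern and any $\Lambda>0$. Exact Scheduling is optimal if and only if, for almost every $j$, neither $a_j$ nor $b_j$ belongs to $O_j$.
\end{theorem}

For an online pattern, information therefore helps exactly when, with positive probability, a job with slack learns of another job before that job's deadline and has a window that straddles the deadline.

\begin{proof}
The condition is equivalent to $\Pi r^{\ES}=r^{\ES}$. If it holds, Lemma~\ref{lem:water} gives $c_j=\sigma_j^2/\tau_j$ for almost every $j$, and Exact Scheduling meets the lower bound of Theorem~\ref{thm:main}.

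If it fails, then $\langle r^{\ES},\Pi r^{\ES}-r^{\ES}\rangle<0$. By Lemma~\ref{lem:dense}, some relay kernel has $\langle r^{\ES},Ag\rangle<0$. Lemma~\ref{lem:policy} with $r=r^{\ES}$ gives
\[
J\le J^{\ES}+2\varepsilon\Lambda\langle r^{\ES},Ag\rangle+O(\varepsilon^2),
\]
which is less than $J^{\ES}$ for small $\varepsilon$.
\end{proof}

\section{Performance attainable with a coordinator}\label{sec:hub}

When relays never stop, the work passed along them has no first-order cost. The jobs can hold only a finite amount of such work, however, and this determines the next term. We state the result (Section~\ref{sec:hubform}), construct a policy (Section~\ref{sec:hubup}), and prove a matching lower bound (Section~\ref{sec:hublow}).

\subsection{Problem formulation and optimal value}\label{sec:hubform}

Job $j$ is reported to a coordinator after a delay $\hat d_j\in[0,\infty]$. The jobs in a class $\mathcal L$ listen to the coordinator. Both are invariant under unit shifts. The pattern is $\theta(i,j)=a_j+\hat d_j$ for $i\in\mathcal L$, and $\theta(i,j)=\infty$ otherwise.

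Put $d_j=\min\{\hat d_j,\tau_j\}$ and $e_j=a_j+d_j$. Job $j$ must receive at least $f_j=(d_j-\ell_j)_+$ units of service before $e_j$. If it receives exactly that much, it leaves a \emph{residual job} with window $[e_j,b_j)$, demand $\sigma_j'=\sigma_j-f_j$, and laxity $\ell_j'=(\ell_j-d_j)_+$. The window has length $\tau_j'=\sigma_j'+\ell_j'$. For a listener, the remaining demands under the latest and the earliest schedule of the residual job differ by
\[
\bar G_j(t)=\big(\min\{t-e_j,\ b_j-t,\ \sigma_j',\ \ell_j'\}\big)_+ .
\]
For $j\notin\mathcal L$, set $\bar G_j=0$. Define
\[
\Gamma(t)=\int\bar G_j(t)\,\nu(dj),\qquad W=\min_t\Gamma(t),\qquad s=\E_0[(\sigma_j')^2],\qquad \bar c=\E_0[f_j^2/d_j].
\]
The function $\Gamma$ is continuous and periodic, and $W$ is its bottleneck value.

\begin{theorem}\label{thm:hub}
Consider a coordinator pattern with $s>0$. If $W>0$, then as $\Lambda\to\infty$,
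\begin{equation}\label{eq:two}
V(\Lambda)=\Lambda\bar c+\frac{\pi^2s^2}{W^2}+o(1).
\end{equation}
This value is attained, up to $o(1)$, by policies in which listeners use only their own type and one common scalar signal. If $W=0$, then $V(\Lambda)-\Lambda\bar c\to\infty$.
\end{theorem}

For example, let arrivals be stationary, let all delays equal $d$, and let each job listen independently with probability $p$. Then $\Gamma\equiv p\,\E_0[\sigma(\ell-d)_+]$. When this is positive,
\[
V(\Lambda)=\Lambda\,\E_0\Big[\frac{(d\wedge\tau-\ell)_+^2}{d\wedge\tau}\Big]
+\pi^2\Big(\frac{\E_0[\min\{\sigma,(\tau-d)_+\}^2]}{p\,\E_0[\sigma(\ell-d)_+]}\Big)^2+o(1).
\]
Late reports can cost an amount proportional to $\Lambda$, whereas having few listeners costs a bounded amount.

\begin{corollary}\label{cor:central}
Consider centralized online scheduling, $\theta(i,j)=a_j$, with all laxities positive.
\begin{itemize}
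\item[(i)] If $W>0$, then $V(\Lambda)\to\pi^2\E_0[\sigma^2]^2/W^2$. Under stationary arrivals, $W=\E_0[\sigma(\tau-\sigma)]$.
\item[(ii)] If $W=0$, then $V(\Lambda)/\Lambda\to\E_0[\sigma_j^2/(T_j-a_j)]>0$, where $T_j$ is the first zero of $\Gamma$ in $[b_j,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:hub} with no delay and all jobs listening. For (ii), note that $O_j=(a_j,\infty)\cap\{\Gamma>0\}$. The argument for \eqref{eq:cover} shows that $(a_j,b_j)\subset\{\Gamma>0\}$ for almost every $j$. So $(a_j,T_j)$ is a component of $O_j$, and $c_j=\sigma_j^2/(T_j-a_j)$. Apply Theorem~\ref{thm:main}.
\end{proof}

For identical jobs and stationary arrivals, \cite{NFW} bounds $J^{\ES}/V$ by $4(1+\Lambda\tau)$. Part (i) shows that the ratio is asymptotic to $\Lambda\ell^2/(\pi^2\tau)$, so the linear growth is real. In a facility that empties every night, part (ii) and Theorem~\ref{thm:main} bound the ratio uniformly in $\Lambda$.

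For the proof of Theorem~\ref{thm:hub}, choose the time origin so that $\Gamma(0)=W$. Let $\cF_t$ be generated by the jobs with $e_j\le t$. Let $M_n$ be the compensated sum of $\sigma_j'$ over $n<e_j\le n+1$. The $M_n$ are i.i.d.\ with mean zero and variance $\Lambda s$, and $M_n$ is independent of $\cF_n$.

\subsection{A policy with one broadcast signal}\label{sec:hubup}

We make the residual jobs act as a battery of capacity close to $\Lambda W$. Under time-varying arrivals, stored work must be handed from job to job without disturbing $P$ or violating a rate limit. The next lemma shows that the bottleneck is the only obstacle.

\begin{lemma}\label{lem:level}
There is a periodic family $(G_j)$ such that $0\le G_j\le\bar G_j$, each $G_j$ is concave on $[e_j,b_j]$, and $\int G_j(t)\,\nu(dj)=W$ for all $t$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\cH$ consist of the families with the first two properties for which $S(t):=\int G_j(t)\,\nu(dj)\ge W$ for all $t$. Such $G_j$ are $1$-Lipschitz, so $S$ is continuous and periodic. The set $\mathcal K$ is convex and contains $\bar G$. It is closed, because a sequence in $\mathcal K$ that converges in $\cH$ has a subsequence that converges uniformly in $t$ for almost every $j$. Take its element of least norm.

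Suppose that $S(t_0)>W$, and take a short closed interval $E$ centered at $t_0$. Replace each $G_j$ by its chord on $(E+n)\cap[e_j,b_j]$, for every integer $n$. This preserves concavity and nonnegativity and does not increase $G_j$. It lowers $S$ by at most $C|E|$, and only on the translates of $E$. For small $E$ the new family is in $\mathcal K$, so by minimality it equals the old one.

Thus almost every $G_j$ is affine on $E\cap[e_j,b_j]$. Being continuous, nonnegative, and zero on the rest of $E$, it is convex on $E$. Hence $S$ is locally convex on $\{S>W\}$. If $\max S>W$, the set of maximizers is therefore both open and closed, and $S$ is constant. Multiplying the family by $W/S$ then lowers its norm, a contradiction.
\end{proof}

Fix $\eta\in(0,1/3)$. Before $e_j$, serve job $j$ at the constant rate $f_j/d_j$. These rates contribute exactly $\Lambda\bar c$ to the time-averaged variance. Their sum at time $t$ is independent of $\cF_t$, and the residual rates will be $\cF_t$-measurable, so the two variances add. Jobs with $\hat d_j\ge\tau_j$ leave no residual job, and their reports are not used.

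Let $H_j=\max G_j\le\min\{\sigma'_j,\ell_j'\}$, so that $\int|\dot G_j|=2H_j$. Derivatives are taken from the left and set to zero where they do not exist. On the residual window define
\[
\beta_j=\tfrac12|\dot G_j|+\frac{\sigma_j'-H_j}{\tau_j'-2H_j}\,(1-|\dot G_j|).
\]
The fraction lies in $[0,1]$, with $0/0=0$. Hence $\int\beta_j=\sigma_j'$ and $\frac12|\dot G_j|\le\beta_j\le1-\frac12|\dot G_j|$. The coordinator broadcasts a Lipschitz signal $z$ with $|z|\le\frac12$ and $|\dot z|\le\bar v:=\eta/\bar\tau$. Job $j$ uses the rate
\begin{equation}\label{eq:broadcast}
r_j(t)=\eta\frac{\sigma_j'}{\tau_j'}+(1-\eta)\big[\beta_j(t)-z(t)\dot G_j(t)-\dot z(t)G_j(t)\big],\qquad e_j\le t<b_j .
\end{equation}
This is feasible for every such signal. Indeed, $\beta_j-z\dot G_j\in[0,1]$ and $|\dot z|G_j\le\eta\min\{\sigma_j',\ell_j'\}/\tau_j'$, so $r_j\in[0,1]$. The demand is met because $zG_j$ vanishes at both ends of the window. Jobs that do not listen have $G_j=0$ and do not need $z$.

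Let $B(t)$ be the sum of the residual rates when $z\equiv0$, and let $G(t)=(1-\eta)\sum_{j\in\omega}G_j(t)$. The residual capacity is
\[
P^{\rm res}=B-\frac{d}{dt}(zG).
\]
By Lemma~\ref{lem:level}, $\E G=(1-\eta)\Lambda W$ and $\E\dot G=0$. Thus $z$ is the state of charge of the battery.

It remains to choose $z$. Put $L=(1-3\eta)W/2$, $\kappa=\pi s/(2L)$, and $U=\Lambda^{1/4}$. Let $\psi(x)=\kappa\tan(\kappa x/(\Lambda s))$ on the interval around zero where this lies in $[-U,U]$, and continue $\psi$ by the constants $\pm U$. Define
\[
Z_0=0,\qquad Z_{n+1}=Z_n+M_n-\psi(Z_n).
\]

\begin{lemma}\label{lem:tan}
As $\Lambda\to\infty$,
\[
\sup_n\Prob\big(|Z_n|>(1-2\eta)\Lambda W/2\big)=O(\Lambda^{-5}),\qquad
\sup_N\frac1N\sum_{n<N}\E\psi(Z_n)^2\le\kappa^2+o(1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:tan}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hub}]
We want $P^{\rm res}(t)=\E B(t)+\psi(Z_{\lfloor t\rfloor})$. This holds for almost every $t$ at which $zG=Y$, where
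\[
Y(t)=\int_0^t\big(B(t')-\E B(t')-\psi(Z_{\lfloor t'\rfloor})\big)\,dt' .
\]
Let $\tilde z$ be $Y/\max\{G,\Lambda W/2\}$, truncated to $[-\frac12,\frac12]$. Set $z=0$ for $t\le0$, and afterwards let $z$ follow $\tilde z$ at speed at most $\bar v$:
\[
\dot z\in\bar v\,\mathrm{Sign}(\tilde z-z),\qquad\mathrm{Sign}(0)=[-1,1].
\]
In terms of $z-\tilde z$, this is the gradient flow of $\bar v|\cdot|$ with locally bounded forcing $-\dot{\tilde z}$. It has a unique absolutely continuous solution \cite[Chapter III]{Brezis}. The solution is causal by uniqueness, and $|z|\le\frac12$ because $z$ moves toward $\tilde z$.

First, $\tilde zG=Y$ with high probability. Up to a term of size at most $U$, the difference $Y(t)-Z_{\lfloor t\rfloor}$ is a compensated sum of bounded terms. They come only from jobs with $e_j$ within $\bar\tau+1$ of $0$ or of $t$. By \eqref{eq:mom} and Lemma~\ref{lem:tan},
\[
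2|Y(t)|\le(1-\tfrac32\eta)\Lambda W\le G(t)
\]
outside an event of probability $O(\Lambda^{-5})$, uniformly in $t$. These inequalities imply $\tilde zG=Y$.

Second, $z=\tilde z$ nearly all the time. Almost everywhere,
\[
|\dot{\tilde z}|\le\frac{2}{\Lambda W}\big(|B-\E B|+U+|\dot G|\big),
\]
so \eqref{eq:mom} gives $\E|\dot{\tilde z}|^{10}=O(\Lambda^{-5})$. Also,
\[
\frac{d}{dt}|z-\tilde z|\le(|\dot{\tilde z}|-\bar v)\one\{z\ne\tilde z\}\le C|\dot{\tilde z}|^{10}-\frac{\bar v}2\one\{z\neq\tilde z\}.
\]
Integrating from $z(0)=\tilde z(0)$ shows that $N^{-1}\int_0^N\Prob(z\ne\tilde z)\,dt=O(\Lambda^{-5})$.

The expected fraction of time with $zG\ne Y$ is therefore $O(\Lambda^{-5})$. At all times $P^{\rm res}$ is at most the number of jobs present, so $\E(P^{\rm res}-\E B)^4\le C\Lambda^4$. By Cauchy--Schwarz and Lemma~\ref{lem:tan},
\[
\frac1N\int_0^N\var(P^{\rm res})\,dt\le\frac1N\int_0^N\E(P^{\rm res}-\E B)^2\,dt\le\kappa^2+o(1)+C\Lambda^{2-5/2}.
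\]
Finally, $\kappa^2\to\pi^2s^2/W^2$ as $\eta\to0$.
\end{proof}

\subsection{The lower bound}\label{sec:hublow}

A policy could try to enlarge the battery by varying the rates of jobs that have not yet been reported. The next lemma shows that a near-optimal policy cannot gain from this. Write $\avg x_n=\limsup_N N^{-1}\sum_{n<N}x_n$.

\begin{lemma}\label{lem:backlog}
Fix $K_0$. Suppose that $\Lambda\ge1$ and that some policy has cost $\Lambda\bar c+K$ with $K\le K_0$. Then there are $\cF_n$-measurable variables $D_n$ satisfying
\begin{equation}\label{eq:rec}
D_{n+1}=D_n+M_n-\zeta_n-w_n+\iota_n,
\end{equation}
where $\iota_n$ is deterministic with $|\iota_n|\le C/\Lambda$, $\E[\zeta_n\mid\cF_n]=0$, and
\[
\avg\E w_n^2\le K,\qquad\avg\E\zeta_n^2\le C,\qquad\avg\E\big(|D_n|-\Lambda W/2\big)_+\le C\sqrt\Lambda .
\]
The constant $C$ depends on the policy only through $K_0$.
\end{lemma}

The proof is in Appendix~\ref{app:backlog}. The variable $D_n$ is a corrected backlog at the $n$th bottleneck time.

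\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hub}]
Fix $L>L'>W/2$ and let $\kappa=\pi s/(2L)$. Take a smooth, compactly supported $F$ with $F'(y)=2\kappa\tan(\kappa y/s)$ on $[-L',L']$. Then
\begin{equation}\label{eq:hjb}
\tfrac s2F''(y)-\tfrac14F'(y)^2\ge\kappa^2-C\,\one\{|y|>L'\}.
\end{equation}
Consider a policy of cost $\Lambda\bar c+K$ with $K\le\kappa^2$, and apply Lemma~\ref{lem:backlog}. Put $y_n=D_n/\Lambda$ and $v_n=\iota_n-\zeta_n-w_n$. Taylor's formula gives
\[
\Lambda\big(F(y_{n+1})-F(y_n)\big)=F'(y_n)(M_n+v_n)+\frac{F''(y_n)M_n^2}{2\Lambda}
+O\Big(\frac{|M_n|^3}{\Lambda^2}+\frac{|M_nv_n|+v_n^2}{\Lambda}\Big).
\]
Take expectations and average over $n$. The left side telescopes, and its average tends to zero. The remainder contributes $O(\Lambda^{-1/2})$ by \eqref{eq:mom} and $\avg\E v_n^2\le C$. The terms $F'(y_n)M_n$ and $F'(y_n)\zeta_n$ have mean zero, and $\E[M_n^2\mid\cF_n]=\Lambda s$. Using $-F'w\ge-w^2-\frac14F'^2$ and \eqref{eq:hjb}, we obtain
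\[
K\ge\avg\E w_n^2\ge\kappa^2-C\avg\Prob(|y_n|>L')-C\Lambda^{-1/2}\ge\kappa^2-C\Lambda^{-1/2}.
\]
The last step is Markov's inequality. Thus $\liminf_\Lambda(V(\Lambda)-\Lambda\bar c)\ge\kappa^2$. Letting $L\downarrow W/2$ proves the claim, both for $W>0$ and for $W=0$.
\end{proof}

\section{Balancing predictability and stability}\label{sec:balance}

Under time-varying arrivals, an operator may also want the mean capacity to be flat. Following \cite{NFW}, we add a penalty on its square, scaled here so that both terms have the same order. For $\alpha\ge0$, let
\[
V_\alpha(\Lambda)=\inf_u\ \limsup_{N\to\infty}\frac1N\int_0^N\Big(\frac\alpha\Lambda\E[P(t)]^2+\var(P(t))\Big)dt .
\]
For $r,r'\in\cR$, define $\Psi(r,r')=\alpha\int_0^1m_rm_{r'}\,dt+\langle\Pi r,r'\rangle$.

\begin{theorem}\label{thm:balance}
For every pattern, every $\alpha\ge0$, and every $\Lambda>0$,
\[
V_\alpha(\Lambda)\ge\Lambda\min_{r\in\cR}\Psi(r,r).
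\]
As $\Lambda\to\infty$, the ratio $V_\alpha(\Lambda)/\Lambda$ converges to this minimum.
\end{theorem}

With no communication, $\Pi$ is the identity and the minimization is the tradeoff studied in \cite{NFW}. Suppose instead that $(a_j,b_j)\subset O_j$ for almost every $j$, as in Corollary~\ref{cor:central}. Then $\Pi r$ is the same for all $r\in\cR$. The tradeoff disappears at first order: the flattest mean and the smallest variance are attained together.

\begin{proof}
The set $\cR$ is closed, bounded, and convex, and $\Psi(r,r)$ is a continuous nonnegative quadratic form. It has a minimizer $r^\star$, and $\Psi(r^\star,r)\ge\Psi(r^\star,r^\star)$ for all $r\in\cR$. Write $m=m_{r^\star}$. For any policy, the Mecke formula and \eqref{eq:unfold} give
\[
\int_0^Nm\,\E P\,dt=\Lambda\sum_{n<N}\int_0^1m\,m_{\bar r^{(n)}}\,dt+o(N).
\]
Combine this with $(\E P)^2/\Lambda\ge2m\,\E P-\Lambda m^2$ and with Lemma~\ref{lem:lower} for $\varphi=\Pi r^\star$. The cost accumulated over $[0,N]$ is at least
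\[
\Lambda\sum_{n<N}\big(2\Psi(r^\star,\bar r^{(n)})-\Psi(r^\star,r^\star)\big)-o(N)\ge\Lambda N\Psi(r^\star,r^\star)-o(N).
\]
For the converse, choose $g$ with $\|r^\star+Ag-\Pi r^\star\|\le\eta$. Apply both bounds of Lemma~\ref{lem:policy} with $r=r^\star$ and $\varepsilon=1$. Let $\Lambda\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Conclusion}

For Poisson jobs with strict requirements, the first-order value of information depends on how the windows of informed jobs connect. When a coordinator's flexibility never vanishes, the next term depends on how much flexibility remains at its lowest point. Together these results give the leading behavior of the centralized optimum left open in \cite{NFW}, and the first-order optimum for every pattern of information delays.

Two questions remain.

\textit{Moderate arrival rates.} The lower bounds in Theorems~\ref{thm:main} and \ref{thm:balance} and the criterion in Theorem~\ref{thm:ES} hold at every $\Lambda$. The matching upper bounds are asymptotic, and the convergence is not uniform over patterns. The relay kernel comes from a density argument, and we do not identify the best kernel for a given $\Lambda$.

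\textit{Soft requirements.} We have not treated unmet demands or deadline extensions. The extension penalty in \cite{NFW} is not convex in the service profile, so the passage to mean profiles in Lemma~\ref{lem:lower} may not be tight for it.

\appendix

\section{Proof of Lemma~\ref{lem:water}}\label{app:water}

Drop the index $j$ and put $\gamma=\Pi\one_I$. Then $0\le\gamma\le1$ and $\int\gamma=\tau-\mu\ge(\sigma-\mu)_+$, so the level $\lambda$ exists. Define $r^*=\min\{1,\sigma/\mu\}$ on the part of $I$ in unbounded components. Define $r^*=h/\gamma$ on the rest of $I$, where $\gamma>0$. The ratio $h/\gamma$ is constant on each bounded component that meets $I$, so $\Pi r^*=h$. Also $\int r^*=\min\{\mu,\sigma\}+\int h=\sigma$. Hence $r^*\in R$.

Let $r\in R$. Then $0\le\Pi r\le\gamma$ and $\int\Pi r\ge(\sigma-\mu)_+=\int h$. Where $h<\lambda$ we have $h=\gamma\ge\Pi r$, so $(h-\lambda)(\Pi r-h)\ge0$ everywhere. Therefore
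\[
\int hr-\int h^2=\int h(\Pi r-h)\ge\lambda\int(\Pi r-h)\ge0 .
\]
It follows that $\int(\Pi r)^2\ge2\int h\,\Pi r-\int h^2\ge\int h^2$.

For an online pattern, $O\subset(a,\infty)$. If $b\notin O$, then $\gamma=\one_I$ and $\mu=0$, so $h=r^{\ES}$. Otherwise, consider a profile that serves an amount $f$ before $a+d^*$. The projection preserves this amount, so by Cauchy--Schwarz the cost is at least
\[
\frac{f^2}{d^*}+\frac{(\sigma-f)^2}{\tau^*-d^*}.
\]
Equality holds when the profile is constant before $a+d^*$. The feasible values of $f$ form the interval $[(d^*-\ell)_+,\min\{d^*,\sigma\}]$. The unconstrained minimizer $\sigma d^*/\tau^*$ is nonnegative and does not exceed the upper end. This gives \eqref{eq:online}. \qed

\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

The families $Ag$ form a linear subspace of $\cH$. Let $\phi$ be orthogonal to it. It suffices to show that $\Pi\phi=\phi$, because then $\langle\phi,\Pi r-r\rangle=0$.

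Fix $K$ and rational open intervals $E_1,E_2\subset E$. Let $\chi_j$ be the average of $\phi_j$ over $E_1$ minus its average over $E_2$. For $0\le a_j<1$, set
\[
g(i,j,t)=\mathrm{sign}(\chi_j)\,\one\{E\subset I_{ij},\ \min\{\sigma_i,\ell_i\}\ge1/K\}\Big(\frac{\one_{E_1}(t)}{|E_1|}-\frac{\one_{E_2}(t)}{|E_2|}\Big),
\]
and extend $g$ by shifts. The condition $E\subset I_{ij}$ bounds $|a_i-a_j|$, so $g$ is a relay kernel. Orthogonality gives
\[
\E_0\big[\,|\chi_j|\ \nu\{i:E\subset I_{ij},\ \min\{\sigma_i,\ell_i\}\ge1/K\}\big]=0 .
\]
Let $K\to\infty$. For almost every $j$, the function $\phi_j$ then has the same average on all rational subintervals of each active interval. It is therefore almost everywhere constant on each active interval. These intervals cover $O_j$, so $\phi_j$ is almost everywhere constant on each component. \qed

\section{Proof of Lemma~\ref{lem:policy}}\label{app:policy}

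The remaining demand and the remaining laxity of job $i$ add up to $b_i-t$, and the rule keeps both nonnegative. Hence $r_i\in R_i$. The sets $\omega_{i,t}$ increase with $t$, so the job can compute its past rates, and thus $r_i(t)$, from $\omega_{i,t}$. The rule is periodic, so $J=\int_0^1\var(P)\,dt$. By property (i) of a relay kernel, the sum in \eqref{eq:relay} may be taken over all $j\in\omega\setminus\{i\}$.

\textit{The target capacity.} Let $\tilde P=\sum_{i\in\omega}\tilde r_i$. The Mecke formula gives $\E\tilde P=\Lambda m_{r^\eta}$. For bounded $\phi$ and $k$ with supports of finite measure, the chaos expansion of a Poisson $U$-statistic \cite{RS} gives
\begin{multline*}
\var\Big(\sum_{i\in\omega}\phi(i)+\sum_{i\ne j\in\omega}k(i,j)\Big)
=\Lambda\int\Big(\phi(j)+\Lambda\int\big(k(i,j)+k(j,i)\big)\nu(di)\Big)^2\nu(dj)\\
+\frac{\Lambda^2}2\iint\big(k(i,j)+k(j,i)\big)^2\nu(di)\nu(dj).
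\end{multline*}
Take $k=\varepsilon g(\cdot,\cdot,t)/\Lambda$ and $\phi(i)=r_i^\eta(t)-\varepsilon\int g(i,j,t)\,\nu(dj)$. The centering term cancels the contribution of $k(j,i)$ to the first integral. By \eqref{eq:unfold},
\begin{equation}\label{eq:target}
\int_0^1\var(\tilde P)\,dt\le\Lambda\|r^\eta+\varepsilon Ag\|^2+C\varepsilon^2 .
\end{equation}

\textit{The corrections.} Let $\hat r_i$ be the truncation of $\tilde r_i$ to $[0,1]$. If $\min\{\sigma_i,\ell_i\}<1/K$, then $\xi_i=0$. Otherwise $r_i^\eta$ stays at distance at least $\eta/(K\bar\tau)$ from $0$ and $1$ on $I_i$. Truncation thus occurs only when $\varepsilon|\xi_i|>\eta/(K\bar\tau)$, and so
\[
|\hat r_i-\tilde r_i|+|\hat r_i-\tilde r_i|^2\le C\varepsilon^4\xi_i^4 .
\]
The difference $r_i-\hat r_i$ is bounded by one and does not change sign. Since $\int r_i=\sigma_i=\int\tilde r_i$,
\[
\int(r_i-\hat r_i)^2\le\Big|\int(r_i-\hat r_i)\Big|\le\int|\tilde r_i-\hat r_i| .
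\]
Hence $\int(r_i-\tilde r_i)^2\le C\varepsilon^4\int\xi_i^4$. Let $n$ be the number of arrivals in $[-\bar\tau,1]$. Cauchy--Schwarz and the Mecke formula give
\begin{equation}\label{eq:corr}
\int_0^1\E(P-\tilde P)^2dt\le C\varepsilon^4\Lambda\sup_{i,t}\E\big[(n+1)\xi_i(t)^4\big]\le C\varepsilon^4 .
\end{equation}
The last step uses $\E(n+1)^2\le C\Lambda^2$ and $\E\xi_i(t)^8\le C\Lambda^{-4}$, from \eqref{eq:mom}. Both claims follow from \eqref{eq:target}, \eqref{eq:corr}, and the triangle inequality. \qed

\section{Proof of Lemma~\ref{lem:tan}}\label{app:tan}

For $|x|\le1/\bar\tau$ we have $\E e^{xM_n}\le e^{x^2\Lambda s}$. Put $\vartheta=U/(\Lambda s)$. For large $\Lambda$, it follows that $\E e^{\vartheta(\pm M_n-U)}\le1$.

Suppose that $Z_n>\Lambda L+\eta\Lambda W/2$, and let $m<n$ be the last index with $Z_m\le\Lambda L$. Since $\psi=U$ above $\Lambda L$,
\[
\sum_{k=m}^{n-1}(M_k-U)>\eta\Lambda W/2-2U .
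\]
Apply the maximal inequality to the exponential supermartingale obtained by summing backward from $n-1$. The probability that such an $m$ exists is at most $\exp(-\vartheta(\eta\Lambda W/2-2U))$. The exponent has order $\Lambda^{1/4}$. The lower tail is treated in the same way, which proves the first claim.

For the second, let $F(x)=2\int_0^x\psi\ge0$ and $q=\kappa^2+\psi^2$. Then $0\le\psi'\le q/(\Lambda s)$ and $|(\log q)'|\le2\vartheta$. Hence
\[
F(x+\Delta)\le F(x)+2\psi(x)\Delta+\frac{q(x)}{\Lambda s}\Delta^2e^{2\vartheta|\Delta|}.
\]
Take $x=Z_n$ and $\Delta=M_n-\psi(Z_n)$, and put
\[
k_\Lambda=\frac1{\Lambda s}\,\E\big[(|M_0|+U)^2e^{2\vartheta(|M_0|+U)}\big].
\]
The variables $M_0/\sqrt\Lambda$ have uniformly bounded exponential moments, $U/\sqrt\Lambda\to0$, and $\vartheta\sqrt\Lambda\to0$. So $k_\Lambda\to1$. Since $M_n$ is independent of $Z_n$,
\[
\E F(Z_{n+1})-\E F(Z_n)\le k_\Lambda\kappa^2-(2-k_\Lambda)\,\E\psi(Z_n)^2 .
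\]
Summing, and using $F\ge0=F(Z_0)$, bounds the average of $\E\psi(Z_n)^2$ by $k_\Lambda\kappa^2/(2-k_\Lambda)$. \qed

\section{Proof of Lemma~\ref{lem:backlog}}\label{app:backlog}

We may assume that job $j$ is reported at $e_j$, since this only adds information.

\textit{Step 1: unreported jobs.} For any type $j$ and any $t<e_j$, the rate $r_j(t)=u(j,t,\omega_{j,t})$ is $\cF_t$-measurable. It is defined whether or not $j$ is present. Given $\cF_t$, the unreported jobs form a Poisson process and the rates of the reported jobs are known. Hence
\[
\hat P(t):=\E[P(t)\mid\cF_t]=\sum_{j\in\omega:\,e_j\le t}r_j(t)+\Lambda\int_{e_j>t}r_j(t)\,\nu(dj)
\]
and
\[
\var(P(t))=\var(\hat P(t))+\Lambda\,\E\int_{e_j>t}r_j(t)^2\,\nu(dj).
\]
Put $\rho_j=(r_j-f_j/d_j)\one_{[a_j,e_j)}$ and $\delta_j=\int\rho_j$. Feasibility gives $\delta_j\ge0$, so $\int_{a_j}^{e_j}r_j^2\ge f_j^2/d_j+\int\rho_j^2$. Define
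\[
w_n=\int_n^{n+1}(\hat P-\E\hat P)\,dt,\qquad
\varrho_n=\Lambda\,\E\int_{n<e_j\le n+1}\int\rho_j^2\,dt\,\nu(dj).
\]
Averaging the variance identity over time gives
\begin{equation}\label{eq:budget}
\avg\,(\E w_n^2+\varrho_n)\le K .
\end{equation}

\textit{Step 2: the backlog.} Call $j$ \emph{pending} at time $n$ if $e_j\le n<b_j$, and let $x_j(n)$ be its remaining demand. For a pending listener,
\[
(\sigma_j'-(n-e_j))_+-\delta_j\le x_j(n)\le\min\{\sigma_j',\,b_j-n\}.
\]
With $\delta_j$ omitted, the two bounds differ by $\bar G_j(n)$. Let $x_j^\circ(n)$ be their midpoint. For a job that does not listen, let $x_j^\circ(n)=x_j(n)$. In both cases $x_j^\circ(n)$ is a deterministic function of the type, and $|x_j(n)-x_j^\circ(n)|\le\frac12\bar G_j(n)+\delta_j$.

Let $X_n$ and $X_n^\circ$ be the sums of $x_j(n)$ and $x_j^\circ(n)$ over the pending jobs. Define
\[
Q_n=\Lambda\int_{e_j>n}\int_{-\infty}^n\rho_j\,dt\,\nu(dj),\qquad D_n=X_n-Q_n-\E X_n^\circ .
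\]
Then $D_n$ is $\cF_n$-measurable, and
\[
|D_n|\le\tfrac12\sum_{j\in\omega}\bar G_j(n)+|X_n^\circ-\E X_n^\circ|+\sum_{j\in\omega\text{ pending}}\delta_j+|Q_n| .
\]
The first term has mean $\Lambda\Gamma(n)/2=\Lambda W/2$. Apply \eqref{eq:mom} to the first two terms, and the Mecke formula and Cauchy--Schwarz to the last two. This gives
\[
\E\big(|D_n|-\Lambda W/2\big)_+\le C\sqrt\Lambda\Big(1+\sum_{|m-n|\le\bar\tau+1}\sqrt{\varrho_m}\Big).
\]
By \eqref{eq:budget}, the average of the right side is at most $C\sqrt\Lambda$.

\textit{Step 3: the recursion.} Let $S_n=\{j:n<e_j\le n+1\}$. A job is reported with remaining demand $\sigma_j'-\delta_j$. Therefore
\begin{align*}
X_{n+1}-X_n&=\sum_{j\in\omega\cap S_n}(\sigma_j'-\delta_j)-\int_n^{n+1}\sum_{j\in\omega:\,e_j\le t}r_j(t)\,dt,\\
Q_{n+1}-Q_n&=\Lambda\int_n^{n+1}\!\!\int\rho_j(t)\,\nu(dj)\,dt-\Lambda\int_{S_n}\delta_j\,\nu(dj).
\end{align*}
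Put $\zeta_n=\sum_{j\in\omega\cap S_n}\delta_j-\Lambda\int_{S_n}\delta_j\,d\nu$. Subtracting the two identities shows that $D_{n+1}-D_n$ equals $M_n-\zeta_n-w_n$ plus a deterministic term. The Mecke formula, applied conditionally on $\cF_n$, gives $\E[\zeta_n\mid\cF_n]=0$. So \eqref{eq:rec} holds with $\iota_n=\E D_{n+1}-\E D_n$.

Write $\nabla_k\delta_j$ for the change in $\delta_j$ caused by adding job $k$. Expanding the square and applying the Mecke formula twice gives
\[
\E\zeta_n^2=\Lambda\,\E\int_{S_n}\delta_j^2\,d\nu+\Lambda^2\,\E\iint_{S_n^2}(\nabla_k\delta_j)(\nabla_j\delta_k)\,\nu(dj)\nu(dk).
\]
The last integrand vanishes, because $\nabla_k\delta_j\neq0$ requires $e_k<e_j$. Hence $\E\zeta_n^2\le\bar\tau\varrho_n$, and $\avg\E\zeta_n^2\le C$ by \eqref{eq:budget}.

\textit{Step 4: the deterministic term.} Steps 1--3 apply to any policy of cost at most $\Lambda\bar c+K$. It remains to choose one for which $\iota_n$ is small. For an integer $k$, consider the shifted policy $u(i+k,t+k,\omega_{i,t}+k)$. It has the same cost as $u$, and its value of $\E D_n$ is the original $\E D_{n+k}$.

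Average these policies over $k=0,\dots,\lceil\Lambda^2\rceil-1$. The result is a policy because each $R_j$ is convex. Its cost is no larger because the variance is convex. The quantity $\E D_n$ is affine in the policy and bounded in absolute value by $C\Lambda$. For the averaged policy, $\iota_n$ is therefore a telescoping sum, and $|\iota_n|\le C\Lambda/\Lambda^2$. Applying Steps 1--3 to this policy completes the proof. \qed

\end{document}
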